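# Partial regularity of the support of optimal sparse boundary controls for a semilinear parabolic equation with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A boundary control problem for a semilinear parabolic equation in a $C^2$ domain of $\mathbb R^N$, $N\ge2$, is considered. Sparsity is enforced by the measure of the support of the control, or by $\int|u|^p$ with $0<p<1$. The constraints are $0\le u\le u_d+y$ or $u_a+y\le u\le u_d+y$. We assume that the state-dependent bounds stay away from zero, on the appropriate sides, and that the Tikhonov parameter is zero or below an explicit threshold. For bounded targets, the support of every $L^1$-local solution is shown to agree, up to a null set, with an open set whose boundary in $\Gamma\times(0,T)$ is a hypersurface of parabolic class $C^{1+\alpha}$ outside a closed singular set. The parabolic dimension of this boundary is at most $N$. That of the singular set is at most $N-\delta$, where $\delta>0$ depends only on $N$.

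**Keywords:** semilinear parabolic equation, sparse boundary control, mixed control-state constraints, $L^0$ cost, unstable free boundary, partial regularity

## 1. Introduction

This paper concerns the shape of the set on which an optimal sparse control acts. A simple example shows the type of problem and of result.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^2$ boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. For $\kappa>0$, $u_d>0$ and $y_Q\in L^\infty(Q)$, consider

$$\min\ \frac12\int_Q|y-y_Q|^2\,dxdt+\kappa\,\big|\{(x,t)\in\Sigma:u(x,t)\ne0\}\big| \tag{1.1}$$

subject to

$$\partial_ty-\Delta y=0\ \text{ in }Q,\qquad \partial_ny+y^3=u\ \text{ on }\Sigma,\qquad y(\cdot,0)=0, \tag{1.2}$$

$$0\le u\le u_d+y\quad\text{a.e. on }\Sigma. \tag{1.3}$$

In a heating process, (1.1) charges for the area and the time in which the heater is on. The mixed constraint (1.3) limits the excess of the outside temperature over the surface temperature.

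Casas and Tröltzsch (2019) studied sparse boundary control under such a mixed constraint, with the convex cost $\|u\|_{L^1(\Sigma)}$ and a Tikhonov term. They obtained bounded multipliers and described the zero set of the control by a threshold for the adjoint state. A description of this kind leaves the geometry of the support open, because a level set of a continuous function can be any closed set. The problem (1.1)–(1.3) turns out to be much more rigid. For each of its solutions, the following holds.

- The heated region is open up to a null set. For $0<t<T$, its boundary is locally a graph of class $C^{1+\alpha,(1+\alpha)/2}$, except on a closed set of parabolic dimension at most $N-\delta$. Such graphs have parabolic dimension $N$.
- For almost every $t$, the boundary of the heated part of $\Gamma$ has finite $(N-2)$-dimensional measure. If $N\ge3$, it is a $C^{1,\alpha}$ hypersurface of $\Gamma$ outside a set of dimension at most $N-2-\delta$.
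- If $N=2$, the heated part of $\Gamma$ consists of finitely many continuously moving arcs, outside a closed set of times of Hausdorff dimension less than one.

No smoothness of the target, transversality condition or second-order sufficient condition is assumed. Theorem 4.2 and Corollary 1 prove these statements for all local solutions of a larger class of problems, under Assumptions 1 and 2. In that class, the mixed constraint cannot be replaced by a constant bound: every measurable set then occurs as an optimal support (Remark 2).

Costs of type $L^p$, $0\le p<1$, were analyzed by Ito and Kunisch (2014), Wachsmuth (2019), and Casas and Wachsmuth (2020). They are not weakly lower semicontinuous, so we first have to establish solvability. We do so by showing that a relaxed problem is concave in directions of high frequency. This idea comes from bilinear control; see Mazari, Nadin and Privat (2022), Mazari (2021), and Mazari and Privat (2021). For the linear heat equation in one space dimension, switching points were studied by Tröltzsch and Wachsmuth (2018) and Christof (2025).

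Our optimality system is a free boundary problem of unstable type. The elliptic theory of such problems goes back to Monneau and Weiss (2007) and Chanillo, Kenig and To (2008). Allen and Smit Vega Garcia (2020) treated a stationary fractional model. The closest result in control theory is due to Ferreri, Mazari-Fouquer and Prunier (2026), who proved partial regularity of optimal sets for distributed elliptic bilinear problems. We know of no corresponding theorem for parabolic boundary control.

The main novelty is a regularity proof for a system that couples a forward and a backward equation. We have no monotonicity formula for this system, and hence no reduction to homogeneous blow-up limits. Two arguments take its place.

First, once the slope of the switching function is large at one scale, it increases by a fixed amount at every smaller dyadic scale. This forces the free boundary to flatten at a geometric rate. Following a logarithmically growing polynomial through the scales is an idea of Andersson, Shahgholian and Weiss (2010).

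Second, optimality bounds a Riesz energy by an integral of the switching function. This yields a recursion for the number of balls in which the slope never becomes large.

## 2. The state equation and potential estimates

The general state equation is

$$\begin{aligned}\partial_ty-\Delta y+d(x,t,y)&=0&&\text{in }Q,\\ \partial_ny+b(x,t,y)&=u&&\text{on }\Sigma,\\ y(\cdot,0)&=y_0&&\text{in }\Omega.\end{aligned}\tag{2.1}$$

The following assumption is in force throughout.

**Assumption 1**

- *$\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain of class $C^2$, and $y_0\in L^\infty(\Omega)$.*
- *The functions $d$ and $b$ are measurable in $(x,t)$ and $C^1$ in $y$, and $d,b,d_y,b_y$ are bounded at $y=0$.*
- *The derivatives $d_y,b_y$ are bounded below and locally Lipschitz in $y$, uniformly in $(x,t)$.*
- *The functions $b,b_y$ are Hölder continuous on bounded subsets of $\Sigma\times\mathbb R$.*

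We use three known facts, none of which needs the last item.

**(S1)** For $u\in L^q(\Sigma)$, $N+1<q<\infty$, equation (2.1) has a unique solution $y_u\in W(0,T)\cap L^\infty(Q)$, where $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. Weak convergence of controls in $L^q(\Sigma)$ implies uniform convergence of the states, of their traces and of their final values (Casas and Tröltzsch, 2019, Theorem 2.1).

**(S2)** A bounded weak solution of the heat equation with bounded source and Neumann datum is Hölder continuous on $\bar\Omega\times[t_0,T]$ for each $t_0>0$, with an exponent independent of $t_0$ (DiBenedetto, 1993, Ch. III).

**(S3)** Linear equations with bounded coefficients obey the comparison principle (Raymond and Zidani, 1999). In particular, let $|a_0|,|a_1|\le L$ and

$$\partial_tz-\Delta z+a_0z=0,\qquad\partial_nz+a_1z=v,\qquad z(\cdot,0)=0.\tag{2.2}$$

Then $v\ge0$ implies $z\ge0$, and $\|z\|_\infty\le C(L)\|v\|_{L^q(\Sigma)}$.

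For points $X=(x,t)$ and $Y=(x',t')$, let
$$\varrho(X,Y)=\max\{|x-x'|,|t-t'|^{1/2}\}.$$
The open balls of $\Sigma$ in this metric are denoted by $B_r(X)$. *Parabolic dimension* means Hausdorff dimension with respect to $\varrho$, so $\Sigma$ has parabolic dimension $N+1$. The letter $I$ always denotes a compact subinterval of $(0,T)$, and $\Sigma_I=\Gamma\times I$.

Constants $C_N$ depend only on $N$. Constants $C$ may also depend on the data, on $I$ and on the solution under discussion, but not on the base point in $\Sigma_I$.

Near $X_0=(x_0,t_0)\in\Sigma_I$, the surface $\Gamma$ is the graph of a $C^2$ function $\phi$ over its tangent plane at $x_0$. The *coordinates at $X_0$* are $X=(\zeta,\tau)\in\mathbb R^{N-1}\times\mathbb R$, where $\zeta$ is the tangential part of $x-x_0$ and $\tau=t-t_0$. We write

$$\|X\|=\max\{|\zeta|,|\tau|^{1/2}\},\qquad Z_r=\{X:\|X\|<r\}.$$

Fix $R=R(I)\le1$ so small that, for all $X_0\in\Sigma_I$, these coordinates are valid on $Z_{2R}$ with $|\nabla\phi|\le1$, and $B_r(X_0)\subset Z_r\subset B_{\sqrt2r}(X_0)$ for $r\le R$. The measure of these balls is comparable to $r^{N+1}$, with constants depending only on $N$.

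Let $\Phi(x,t)=(4\pi t)^{-N/2}e^{-|x|^2/4t}$ for $t>0$, and $\Phi=0$ otherwise. Define

$$\mathcal Uf(X)=\int_Q\Phi(X-Y)f(Y),\quad \mathcal Vf(X)=\int_\Sigma\Phi(X-Y)f(Y),\quad \mathcal Df(X)=\int_\Sigma\partial_{n(x')}\Phi(X-Y)f(Y).$$

On $\Gamma$ we have $|(x-x')\cdot n(x')|\le C|x-x'|^2$. For $X\in\Sigma$, all three kernels are therefore bounded by $C\varrho(X,Y)^{-N}$.

**Lemma 1** *Let $y\in W(0,T)\cap L^\infty(Q)$ satisfy $\partial_ty-\Delta y=F$ and $\partial_ny=f$ with bounded $F$ and $f$. Then*

$$\tfrac12y=\mathcal Vf-\mathcal Dy+\mathcal UF+\int_\Omega\Phi(x-x',t)\,y(x',0)\,dx'\quad\text{on }\Sigma.\tag{2.3}$$

**Proof** For $x\notin\bar\Omega$, the function $\Phi(X-\cdot)$ is smooth on $\bar Q$ and solves the backward heat equation. Using it as a test function shows that the right-hand side of (2.3) vanishes at $X$. Now let $x$ tend to $\Gamma$. By (S2) and the classical jump relation (Kress, 2014, Ch. 9), the exterior limit of $\mathcal Dy$ is $\mathcal Dy+\frac12y$. The other terms are continuous. □

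The next lemma shows that, for a concentrated source of one sign, $\int_\Sigma vz$ dominates the two quantities

$$\mathcal N(z)=\|z\|^2_{L^2(Q)}+\|z\|^2_{L^2(\Sigma)}+\|z(T)\|_{L^2(\Omega)}^2,\qquad \mathcal E(v)=\int_\Sigma\int_\Sigma\frac{v(X)v(Y)}{\varrho(X,Y)^N}.$$

**Lemma 2** *Given $L$, $I$ and $\varepsilon>0$, there is $r>0$ with the following property. If $0\le v\in L^\infty(\Sigma)$ vanishes outside a ball $B_r(X_0)$ with $X_0\in\Sigma_I$, then the solution of (2.2) satisfies*

$$\mathcal N(z)\le\varepsilon\int_\Sigma vz,\qquad\mathcal E(v)\le C_N\int_\Sigma vz.\tag{2.4}$$

**Proof** a) *The first inequality.* Put $D=\int_\Sigma vz$ and $t_1=t_0+r^2$. Since $vz\ge0$, the energy estimate and Gronwall's lemma give

$$\sup_t\|z(t)\|^2_{L^2(\Omega)}+\|z\|^2_{L^2(0,T;H^1(\Omega))}\le CD.\tag{2.5}$$

The function $z$ vanishes before $t_0-r^2$. Testing with elements of $H_0^1(\Omega)$ therefore yields $\|z(t_1)\|_{H^{-1}(\Omega)}\le Cr\sqrt D$.

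Let $G(t)$ be the semigroup on $L^2(\Omega)$ associated with the coefficients $a_0=a_1=-L$. By comparison, $0\le z(t)\le G(t-t_1)z(t_1)$ for $t\ge t_1$. For $\lambda>0$ the operator $G(\lambda)$ is compact. Hence, for every $\eta>0$,

$$\|G(\lambda)f\|_{L^2}\le\eta\|f\|_{L^2}+C_{\eta,\lambda}\|f\|_{H^{-1}}.$$

For fixed $\lambda$, it follows that $\sup_{t\ge t_1+\lambda}\|z(t)\|_{L^2}^2\le o(1)D$ as $r\to0$, uniformly in $v,a_0,a_1,X_0$. For small $\lambda$, this includes $t=T$. The remaining times contribute at most $C(\lambda+2r^2)D$ to $\|z\|^2_{L^2(Q)}$, and $\lambda$ is arbitrary. The boundary norm is handled by (2.5) and the inequality $\|z\|^2_{L^2(\Sigma)}\le C\|z\|_{L^2(Q)}\|z\|_{L^2(0,T;H^1)}$.

b) *Comparison of kernels.* We claim that

$$\mathcal E(v)\le C_N\int_\Sigma v\,\mathcal Vv.\tag{2.6}$$

Use coordinates at $X_0$ and absorb the surface element in $v$. Since $v\ge0$, we may replace the kernel of $\mathcal E$ by a larger one and the symmetrized kernel of $\mathcal V$ by a smaller one. Up to factors depending on $N$, suitable choices are

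$$k_1=\int_0^\infty\lambda^{-N-1}e^{-|\zeta|^2/\lambda^2-\tau^2/\lambda^4}d\lambda,\qquad k_2=|\tau|^{-N/2}e^{-|\zeta|^2/(2|\tau|)}.$$

Their Fourier transforms at $(\xi,\omega)$ are positive multiples of

$$\int_0^\infty e^{-(\lambda^2|\xi|^2+\lambda^4\omega^2)/4}d\lambda\qquad\text{and}\qquad\operatorname{Re}\,(|\xi|^2/2+\mathrm i\omega)^{-1/2}.$$

The complex power has argument in $[-\pi/4,\pi/4]$. Both expressions are thus comparable to $(|\xi|+|\omega|^{1/2})^{-1}$, and Plancherel's theorem gives (2.6).

c) *The second inequality.* Apply (2.3) to $z$, multiply by $v$ and integrate. With $U(Y)=\int_\Sigma\varrho(X,Y)^{-N}v(X)$, we obtain

$$\int_\Sigma v\,\mathcal Vv\le\tfrac12D+C\int_\Sigma Uz+C\int_QUz.$$

For $X,X'\in\Sigma$, the integral of $\varrho(X,\cdot)^{-N}\varrho(X',\cdot)^{-N}$ over $\Sigma$ or over $Q$ is at most $C\varrho(X,X')^{1-N}$, by dyadic decomposition. Hence $\|U\|^2_{L^2(\Sigma)}+\|U\|^2_{L^2(Q)}\le C\mathcal E(v)$, and

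$$\mathcal E(v)\le C_N\big(D+C\sqrt{\mathcal E(v)\mathcal N(z)}\big).$$

By a), we have $C^2\mathcal N(z)\le D$ for small $r$. As $\mathcal E(v)$ is finite, Young's inequality finishes the proof. □

## 3. Optimal control problem and its solvability

Let $g(u)=\frac\nu2u^2+\kappa|u|^p$ for $u\ne0$, and $g(0)=0$. We consider

$$\min_{u\in L^\infty(\Sigma)}\ J(u)=J_0(y_u)+\int_\Sigma g(u),\tag{P}$$

where
$$J_0(y)=\frac{\nu_Q}2\|y-y_Q\|^2_{L^2(Q)}+\frac{\nu_T}2\|y(T)-y_T\|^2_{L^2(\Omega)},$$
under one of the two constraints

$$0\le u\le u_d+y_u,\tag{3.1}$$
$$u_a+y_u\le u\le u_d+y_u.\tag{3.2}$$

Put $h_+(y)=u_d+y$ and $h_-(y)=u_a+y$. The index $i$ takes only the value $+$ in the case (3.1), and both values $\pm$ in the case (3.2).

Let $y^{\max}$ and $y^{\min}$ solve (2.1) with $u$ replaced by its upper and lower bound, respectively, regarded as a feedback. They exist by (S1). Define

$$s(h)=\frac{g(h)}h,\qquad h_*=\Big(\frac{2\kappa(1-p)}\nu\Big)^{1/(2-p)},$$

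with $h_*=\infty$ if $\nu=0$. From now on we also assume the following.

**Assumption 2 (Optimal control data)** *We have $0\le p<1$, $\kappa>0$, $\nu,\nu_Q,\nu_T\ge0$, $u_a,u_d\in\mathbb R$, $y_Q\in L^\infty(Q)$ and $y_T\in L^\infty(\Omega)$. There is $\varepsilon_0>0$ such that both $y=y^{\min}$ and $y=y^{\max}$ satisfy*

$$\varepsilon_0\le h_+(y)\le h_*-\varepsilon_0\quad\text{on }\Sigma,$$

*and, in the case (3.2), also $\varepsilon_0\le-h_-(y)\le h_*-\varepsilon_0$ on $\Sigma$.*

For (1.1)–(1.3), this always holds, since $y^{\max}\ge y^{\min}=0$ and $h_*=\infty$. The role of $h_*$ is that

$$s'(h)=\frac\nu2-\kappa(1-p)|h|^{p-2}<0\quad\text{for }0<|h|<h_*.\tag{3.3}$$

*Local solutions* are understood in the sense of $L^1(\Sigma)$.

To relax the problem, let $\mathcal M$ be the set of measurable $m=(m_i)$ on $\Sigma$ with $m_i\ge0$ and $\sum_im_i\le1$. We call $m$ *binary* if its components take only the values $0$ and $1$. Let $y[m]$ solve (2.1) with the feedback $u=\sum_im_ih_i(y)$, and let $u[m]$ be the resulting control. The relaxed problem is

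$$\min_{m\in\mathcal M}\ \hat J(m)=J_0(y[m])+\sum_i\int_\Sigma m_i\,g\big(h_i(y[m])\big).\tag{R}$$

**Lemma 3 (Relaxation)**

*(i) All feasible states and all states $y[m]$ lie between $y^{\min}$ and $y^{\max}$. Every $u[m]$ is feasible.*

*(ii) If $m^k\to m$ weakly\* in $\mathcal M$, then $y[m^k]\to y[m]$ uniformly and $\hat J(m^k)\to\hat J(m)$.*

*(iii) Each feasible $u$ equals $u[m]$ for a unique $m=m(u)$ that has at most one nonzero component at each point. We have $J(u)\ge\hat J(m(u))$, with equality if and only if $m(u)$ is binary.*

*(iv) If $\bar u$ is a local solution of (P), then $m(\bar u)$ is a local solution of (R).*

**Proof** (i) The differences $y^{\max}-y_u$ and $y^{\max}-y[m]$ solve equations of type (2.2). The right-hand sides are $h_+(y_u)-u$ and $h_+(y^{\max})-\sum_im_ih_i(y^{\max})$, which are nonnegative. The lower bounds are obtained in the same way. All these states therefore satisfy the inequalities of Assumption 2, and feasibility of $u[m]$ follows.

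(ii) By (i), every subsequence of $u[m^k]$ has a weak accumulation point $u$ in $L^q(\Sigma)$. By (S1), the corresponding states converge uniformly to $y_u$. Hence $u=\sum_im_ih_i(y_u)$, so that $y_u=y[m]$. Both claims follow.

(iii) Take $m_+=\max\{u,0\}/h_+(y_u)$ and, in the case (3.2), $m_-=\min\{u,0\}/h_-(y_u)$. By (3.3), $g(\lambda h)>\lambda g(h)$ for $0<\lambda<1$ and $0<|h|<h_*$. This gives the assertion about $J$.

(iv) Put $\bar m=m(\bar u)$. Suppose that $0<\bar m_i<1$ on a set $A$ of positive measure, which we may take arbitrarily small. On $A$, replace $\bar m_i$ by characteristic functions converging weakly\* to it. The resulting controls are close to $\bar u$ in $L^1(\Sigma)$. By (ii), their costs tend to

$$J(\bar u)-\int_A\big[g(\bar m_ih_i(y_{\bar u}))-\bar m_i\,g(h_i(y_{\bar u}))\big]<J(\bar u).$$

This is impossible, so $\bar m$ is binary.

Consequently, $\|m-\bar m\|_{L^1}$ is an affine, weakly\* continuous function of $m\in\mathcal M$. Every $m\in\mathcal M$ is a weak\* limit of binary elements $m^k$. If $m$ is close to $\bar m$ in $L^1$, then so are the $m^k$ for large $k$, and $u[m^k]$ is close to $\bar u$. Thus $\hat J(m^k)=J(u[m^k])\ge J(\bar u)=\hat J(\bar m)$. Now use (ii). □

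Fix a local solution $\bar m$ of (R). Write $\bar y=y[\bar m]$ and $h_i=h_i(\bar y)$. The adjoint state $\varphi$ is the bounded solution of

$$\begin{aligned}-\partial_t\varphi-\Delta\varphi+d_y(\cdot,\bar y)\varphi&=\nu_Q(\bar y-y_Q),\\ \partial_n\varphi+b_y(\cdot,\bar y)\varphi&=\textstyle\sum_i\bar m_i\big(\varphi+g'(h_i)\big),\\ \varphi(T)&=\nu_T(\bar y(T)-y_T).\end{aligned}\tag{3.4}$$

On $\Sigma$, we introduce the *switching functions*, the *phases* and the *free boundaries*

$$w_i=\frac{\varphi+s(h_i)}{h_i\,s'(h_i)},\qquad E_i=\{w_i>0\},\qquad\mathcal F_i=\{w_i=0\}.\tag{3.5}$$

By (S2), $w_i$ is continuous. Hence $E_i$ is open, and its boundary in $\Sigma$ is contained in $\mathcal F_i$.

**Lemma 4** *For $m\in\mathcal M$, put $z=y[m]-\bar y$ and $v_i=(m_i-\bar m_i)(h_i+z)$. Then $z$ solves (2.2) with $v=\sum_iv_i$ and a bound $L$ independent of $m$. Moreover,*

$$\Big|\hat J(m)-\hat J(\bar m)-\sum_i\int_\Sigma v_i\big(\varphi+s(h_i+z)\big)\Big|\le C\mathcal N(z).\tag{3.6}$$

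*We have $\bar m_i=1$ a.e. on $\{w_i>0\}$ and $\bar m_i=0$ a.e. on $\{w_i<0\}$. In the case (3.2), the sets $\{w_+\ge0\}$ and $\{w_-\ge0\}$ are disjoint.*

**Proof** The first statement follows from $u[m]-u[\bar m]=v+z\sum_i\bar m_i$ and the mean value theorem.

Test the equation for $z$ with $\varphi$, and expand $d$ and $b$ to first order. This gives

$$J_0(y[m])-J_0(\bar y)=\int_\Sigma v\varphi-\sum_i\int_\Sigma\bar m_ig'(h_i)z+O(\mathcal N(z)).$$

On the other hand,

$$m_ig(h_i+z)-\bar m_ig(h_i)=v_i\,s(h_i+z)+\bar m_ig'(h_i)z+O(z^2).$$

Adding the two expansions proves (3.6).

Apply (3.6) to $\bar m+\lambda(m-\bar m)$, divide by $\lambda$, and let $\lambda\downarrow0$. We find

$$\sum_i\int_\Sigma(m_i-\bar m_i)\,h_i^2s'(h_i)\,w_i\ge0\quad\forall m\in\mathcal M.$$

The inequality $w_+\ge0$ forces $\varphi<0$, whereas $w_-\ge0$ forces $\varphi>0$. This proves the disjointness. Since $s'(h_i)<0$, pointwise minimization gives the values of $\bar m_i$. □

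The next theorem contains all the second-order information that we need.

**Theorem 3.1 (Stability inequality)** *For each $I$ there is $r>0$ with the following property. If $X_0\in\mathcal F_i\cap\Sigma_I$ and $A\subset B_r(X_0)$ is measurable, then some function $\mu$ satisfies*

$$0\le\mu\le\mathbf 1_A,\qquad\int_\Sigma\mu\ge\tfrac12|A|,\qquad\mathcal E(\mu)\le C_N\int_A|w_i|.\tag{3.7}$$

**Proof** Let $\mu$ be whichever of $(1-\bar m_i)\mathbf 1_A$ and $\bar m_i\mathbf 1_A$ has the larger integral. Define $m$ by changing $\bar m_i$ to $\bar m_i+\mu$ or $\bar m_i-\mu$, respectively. For small $r$, the other component of $\bar m$, if present, vanishes on $B_r(X_0)$ by Lemma 4. Hence $m\in\mathcal M$ and $\hat J(m)\ge\hat J(\bar m)$.

The function $v=\pm\mu(h_i+z)$ has one sign, and $z$ has the same sign. By (S3), $\|z\|_\infty\to0$ as $r\to0$. Put $h^0=|h_i(X_0)|$ and $\omega=|s'(h_i(X_0))|$. These numbers are bounded above and away from zero. For small $r$, uniformly in $X_0$, we have on $B_r(X_0)$

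$$\tfrac12h^0\mu\le|v|\le2h^0\mu,\qquad|\varphi+s(h_i)|\le2\omega h^0|w_i|,$$
$$v\big(s(h_i+z)-s(h_i)\big)\le-\tfrac\omega2vz.$$

Therefore (3.6) implies

$$\frac\omega2\int_\Sigma vz\le4\omega(h^0)^2\int_A|w_i|+C\mathcal N(z).$$

By the first inequality of Lemma 2, the last term is at most $\frac\omega4\int_\Sigma vz$ for small $r$. The second inequality then yields
$$\tfrac14(h^0)^2\mathcal E(\mu)\le C_N\int_\Sigma vz\le16\,C_N(h^0)^2\int_A|w_i|.\qquad\square$$

**Theorem 3.2 (Existence and bang-off-bang structure)** *Problem (P) has a solution. For every local solution $\bar u$, the sets (3.5) associated with $\bar m=m(\bar u)$ satisfy $|\mathcal F_i|=0$ and*

$$\bar u=\sum_ih_i(\bar y)\mathbf 1_{E_i}\quad\text{a.e. on }\Sigma.$$

**Proof** Let $\bar m$ be any local solution of (R). For $A=\mathcal F_i\cap B_r(X_0)$, (3.7) gives $\mu=0$, hence $|A|=0$. Countably many such sets cover $\mathcal F_i$. By Lemma 4, $\bar m_i=\mathbf 1_{E_i}$ a.e. Together with Lemma 3(iv), this proves the second statement.

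By weak\* compactness and Lemma 3(ii), problem (R) has a global solution $\bar m$. We have just seen that it is binary. Hence $J(u[\bar m])=\hat J(\bar m)\le\hat J(m(u))\le J(u)$ for every feasible $u$. □

## 4. Regularity of the optimal support

Fix a local solution of (P) and an index $i$. We omit the index from $w$, $E$ and $\mathcal F$, and write $\chi=\mathbf 1_E$. By (S2) and Assumption 1, there is $\theta\in(0,1)$ such that $\bar y$, $\varphi$, $b(\cdot,\bar y)$ and $b_y(\cdot,\bar y)$ are $\theta$-Hölder continuous with respect to $\varrho$ on every $\Sigma_I$.

A point $X_0\in\mathcal F$ is called *regular* if

$$\limsup_{r\to0}\ \frac1r\sup_{B_r(X_0)}|w|=\infty.$$

The other points of $\mathcal F$ form the *singular set* $\mathcal S$.

### 4.1. An expansion of the switching function

The state contributes a forward heat potential to $w$, and the adjoint state contributes a backward one. At a point of $\mathcal F$, their coefficients agree. The result is the even kernel

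$$K(\zeta,\tau)=2(4\pi|\tau|)^{-N/2}e^{-|\zeta|^2/(4|\tau|)}\quad\text{on }\mathbb R^{N-1}\times\mathbb R.$$

It is smooth away from the origin, and $|\partial_\zeta^\gamma\partial_\tau^lK(X)|\le C_N\|X\|^{-N-|\gamma|-2l}$ for $|\gamma|+2l\le3$. Below, $\nabla K$ is the gradient in $\zeta$.

**Lemma 5** *Let $X_0\in\mathcal F\cap\Sigma_I$. In the coordinates at $X_0$, there is $a\in\mathbb R^{N-1}$ such that*

$$\Big|w(X)-a\cdot\zeta-\int_{Z_R}\big[K(X-Y)-K(-Y)\big]\chi(Y)\,dY\Big|\le C\|X\|^{1+\theta}\quad\text{on }Z_{R/2}.$$

The proof is given in the Appendix. Extend $\chi$ by zero outside $Z_R$. For $r\le R/4$, $X\in Z_r$ and bounded $f$, define

$$P(r)=a+\int_{\|Y\|\ge r}\nabla K(-Y)\chi(Y)\,dY,\qquad T_rf(X)=\int_{\mathbb R^N}k_r(X,Y)f(Y)\,dY,$$

where

$$k_r(X,Y)=K(X-Y)-K(-Y)-\mathbf 1_{\{\|Y\|\ge r\}}\,\zeta\cdot\nabla K(-Y).$$

The vector $P(r)$ is the slope of $w$ at scale $r$. Lemma 5 becomes

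$$|w(X)-P(r)\cdot\zeta-T_r\chi(X)|\le Cr^{1+\theta}\quad\text{on }Z_r.\tag{4.1}$$

The bounds on $K$ and Taylor's formula give

$$|k_r(X,Y)|\le C_N\begin{cases}\|X-Y\|^{-N}+\|Y\|^{-N},&\|Y\|<2r,\\ r^2\|Y\|^{-N-2},&\|Y\|\ge2r.\end{cases}\tag{4.2}$$

Hence $|T_r\chi|\le C_Nr$. From now on, we use only radii for which $Cr^\theta\le1$ in (4.1). Then

$$|w(X)-P(r)\cdot\zeta|\le C_0r\quad\text{on }Z_r,\qquad C_0=C_0(N).\tag{4.3}$$

**Lemma 6 (Half-spaces)** *Let $|e|=1$, $H=\{(\zeta,\tau):e\cdot\zeta>0\}$ and $c_0=\frac2\pi\log2$. Then*

$$\int_{H\cap(Z_r\setminus Z_{r/2})}\nabla K(-Y)\,dY=c_0e,\tag{4.4}$$

$$|T_r\mathbf 1_H(X)|\le C_N|e\cdot\zeta|\log\frac{2r}{|e\cdot\zeta|}\quad\text{on }Z_r.\tag{4.5}$$

**Proof** Write $Y=(\zeta',\tau')$. By symmetry, the integral in (4.4) is parallel to $e$. Its integrand is parabolically homogeneous of degree $-N-1$. We may therefore replace $Z_r\setminus Z_{r/2}$ by $\{1/4\le|\tau'|<1\}$, another fundamental domain for the dyadic dilations. Integration in the direction $e$ gives

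$$\int_{1/4\le|\tau'|<1}\int_{e\cdot\zeta'=0}K=\int_{1/4\le|\tau'|<1}\frac{d\tau'}{2\pi|\tau'|}=c_0.$$

For (4.5), first let $e\cdot\zeta=0$, and integrate $k_r(X,\cdot)$ over $H\cap\{|\tau'|<\Lambda\}$. The gradient term contributes zero, by reflection in the direction $\zeta$. The other two terms give a multiple of
$$\int_{-\Lambda}^\Lambda\big(|\tau-\tau'|^{-1/2}-|\tau'|^{-1/2}\big)d\tau',$$
which tends to zero as $\Lambda\to\infty$. Thus $T_r\mathbf 1_H(X)=0$.

In general, put $\eta=e\cdot\zeta$ and $X'=(\zeta-\eta e,\tau)$. It suffices to estimate $\int|k_r(X,Y)-k_r(X',Y)|\,dY$. The region $\|Y-X'\|\le2|\eta|$ contributes at most $C_N|\eta|$. The rest of $Z_{4r}$ contributes at most $C_N|\eta|\log(2r/|\eta|)$, by the bound on $\nabla K$. Outside $Z_{4r}$, the integrand is at most $C_N|\eta|r\|Y\|^{-N-2}$, which contributes $C_N|\eta|$. □

### 4.2. Regular points

**Theorem 4.1 (Regularity criterion)** *There are $M=M(N)$ and $\alpha=\alpha(N,\theta)\in(0,1)$, and for each $I$ numbers $r_I,c>0$, with the following property. Let $X_0\in\mathcal F\cap\Sigma_I$, $r\le r_I$ and*

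$$\sup_{B_r(X_0)}|w|>Mr.\tag{4.6}$$

*(i) Every $X_1=(x_1,t_1)\in\mathcal F\cap B_r(X_0)$ is regular. There is a unit vector $e(X_1)$, tangent to $\Gamma$ at $x_1$, such that*

$$w(X)=\frac2\pi\,e(X_1)\cdot(x-x_1)\log\frac1\varrho+O(\varrho)\quad\text{as }\varrho=\varrho(X,X_1)\to0.\tag{4.7}$$

*(ii) In the coordinates at $X_0$, write $\zeta=(\hat\zeta,\eta)$ with $\eta=e(X_0)\cdot\zeta$. In the box $\{|\hat\zeta|,|\eta|,|\tau|^{1/2}<cr\}$, we have*

$$\mathcal F=\{\eta=f(\hat\zeta,\tau)\},\qquad E=\{\eta>f(\hat\zeta,\tau)\}.$$

*The function $f$ is of class $C^{1+\alpha,(1+\alpha)/2}$ and is $1$-Lipschitz in the parabolic metric.*

For $N=2$, the variable $\hat\zeta$ is absent.

**Proof** We use Section 4.1 on a slightly larger interval than $I$, in the coordinates at $X_1$. The constants $\beta_0\le1/12$, $\alpha\le\min\{\theta,1/2\}$ and $M_0$ will be chosen below. Put

$$r_j=2^{1-j}r,\qquad P_j=P(r_j),\qquad e_j=P_j/|P_j|,\qquad\beta_j=2^{-\alpha j}\beta_0,$$

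and $M=2(M_0+C_0)$. We prove by induction that

$$|P_j|\ge M_0+\tfrac12c_0j,\qquad\pm w>0\ \text{ on }Z_{r_j}\cap\{\pm e_j\cdot\zeta>\beta_jr_j\}.\tag{4.8}$$

Since $B_r(X_0)\subset Z_{r_0}$, the case $j=0$ follows from (4.6) and (4.3), provided that $M_0\beta_0\ge C_0$. Assume (4.8) up to the index $j$.

a) *Growth of the slope.* In $Z_{r_j}$, the function $\chi$ agrees with $\mathbf 1_{\{e_j\cdot\zeta>0\}}$ outside a set of measure $C_N\beta_jr_j^{N+1}$. By (4.4),

$$|P_{j+1}-P_j-c_0e_j|\le C_1\beta_j,\qquad C_1=C_1(N).\tag{4.9}$$

Fix $\beta_0$ with $C_1\beta_0\le c_0/2$, and require $M_0\ge2C_1$. Then

$$|P_{j+1}|\ge|P_j|+\tfrac12c_0,\qquad|e_{j+1}-e_j|\le\beta_j.\tag{4.10}$$

b) *Improvement of flatness.* Write $\rho=r_{j+1}$, $\beta=\beta_{j+1}$, $e=e_{j+1}$ and $H=\{e\cdot\zeta>0\}$. For $1\le k\le j+1$, the estimates (4.10) give $|e-e_{j+1-k}|\le k2^{\alpha k}\beta$. In $Z_{2^k\rho}$, the function $w$ therefore has the sign of $e\cdot\zeta$ outside the strip

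$$|e\cdot\zeta|\le(k+1)\,2^{\alpha k}\beta\,2^k\rho.\tag{4.11}$$

For $k=1$, this strip lies in $\{|e\cdot\zeta|\le6\beta\rho\}$.

We estimate $T_\rho(\chi-\mathbf 1_H)$ on $Z_\rho$ by (4.2), in three parts.

- A parabolic ball of radius $\lambda$ meets the first strip in measure at most $C_N\min\{\lambda,\beta\rho\}\lambda^N$. Summation over dyadic $\lambda$ shows that $Z_{2\rho}$ contributes at most $C_N\rho\beta\log(1/\beta)$.
- By (4.11), the annuli $Z_{2^k\rho}\setminus Z_{2^{k-1}\rho}$ with $2\le k\le j+1$ contribute at most $C_N\rho\beta\sum_k(k+1)2^{-k/2}$.
- The exterior of $Z_{r_0}$ contributes at most $C_N\rho2^{-j-1}\le C_N\rho\beta/\beta_0$.

The error in (4.1) is at most $\rho2^{-\theta(j+1)}\le\rho\beta/\beta_0$. The term $T_\rho\mathbf 1_H$ is bounded by (4.5). Altogether, on $Z_\rho\cap\{|e\cdot\zeta|\le6\beta\rho\}$,

$$\big|w(X)-|P_{j+1}|\,e\cdot\zeta\big|\le C_2\,\rho\beta\Big(\log\frac1\beta+\frac1{\beta_0}\Big).\tag{4.12}$$

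Here $C_2=C_2(N)$ is independent of $\alpha$, $M_0$ and $j$.

We have $\log(1/\beta)\le\log(1/\beta_0)+\alpha(j+1)$. Choose $\alpha$ with $C_2\alpha\le c_0/2$, and require $M_0\ge C_2(\log(1/\beta_0)+1/\beta_0)$. By a), the right-hand side of (4.12) is then at most $|P_{j+1}|\beta\rho$. So $w$ has the sign of $e\cdot\zeta$ where $\beta\rho<|e\cdot\zeta|\le6\beta\rho$. Farther from the plane, this is known from (4.11). The induction is complete, and $M_0$ depends only on $N$.

c) *Passage to the limit.* By (4.10), the vectors $e_j$ converge to some $e(X_1)$, and $|e_j-e(X_1)|\le C\beta_j$. Summing (4.9) gives $P_j=jc_0e(X_1)+O(1)$. Inserting this in (4.3) for $r_{j+1}\le\|X\|<r_j$ proves (4.7), and hence (i). Moreover, (4.8) implies

$$\pm w(X)>0\quad\text{if}\quad\pm e(X_1)\cdot(x-x_1)>C\varrho\,(\varrho/r)^\alpha,\quad\varrho=\varrho(X,X_1)<2r.\tag{4.13}$$

d) *The graph.* Let $X_1,X_2\in\mathcal F$ lie in the box, with $c$ small. Put $\varrho=\varrho(X_1,X_2)$ and $\epsilon=(\varrho/r)^\alpha$. By (4.13),

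$$|e(X_l)\cdot(x_2-x_1)|\le C\varrho\epsilon,\qquad l=1,2.\tag{4.14}$$

Apply (4.13) at both points. On $B_\varrho(X_1)$, the inequality $e(X_1)\cdot(x-x_1)>C\varrho\epsilon$ implies $w(X)>0$. By (4.14), this in turn implies $e(X_2)\cdot(x-x_1)\ge-C\varrho\epsilon$. Both vectors are tangent to $\Gamma$, whose tangent planes at $x_1$ and $x_2$ differ by $O(\varrho)$. It follows that $|e(X_1)-e(X_2)|\le C\epsilon$.

In particular, $|e(X_1)-e(X_0)|\le Cc^\alpha$, and (4.14) yields $|\eta_2-\eta_1|\le Cc^\alpha\varrho$. For small $c$, the zeros of $w$ in the box therefore lie on a $1$-Lipschitz graph. By (4.13) at $X_0$, we have $\pm w>0$ on the faces $\eta=\pm cr$. Each segment in the direction $\eta$ thus contains exactly one zero, with the asserted signs on its two sides.

Finally, (4.14) says that at each point, $f$ differs from an affine function of $\hat\zeta$ by at most $Cr^{-\alpha}\varrho^{1+\alpha}$ at parabolic distance $\varrho$. This uniform expansion characterizes $C^{1+\alpha,(1+\alpha)/2}$. □

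### 4.3. Counting the singular points

Fix $I$. Choose $\rho_0\le\min\{r_I,R\}$ so small that Theorem 3.1 applies to balls of radius $2\rho_0$. Put $\rho_k=2^{-k}\rho_0$ and

$$\mathcal S_k=\Big\{X\in\mathcal F\cap\Sigma_I:\ \sup_{B_{\rho_l}(X)}|w|\le M\rho_l\ \text{ for }l=0,\dots,k\Big\}.$$

These sets decrease with $k$. By Theorem 4.1, all of them contain $\mathcal S\cap\Sigma_I$.

**Lemma 7** *There is $\delta=\delta(N)\in(0,1]$ such that $\mathcal S_k$ can be covered by $C\rho_k^{\delta-N}$ balls of radius $\rho_k$, for every $k\ge0$.*

**Proof** By compactness, it suffices to treat $\mathcal S_k\cap B_{\rho_0}(X_0)$ for one point $X_0\in\mathcal F\cap\Sigma_I$. Let $n_k$ be the largest cardinality of a $\rho_k$-separated subset of this set. If $n_k=0$, there is nothing to prove. Otherwise, $n_l\ge1$ for all $l\le k$.

Take a separated subset with $n_k$ points, and let $A$ be the union of the disjoint balls of radius $\rho_k/2$ around them. Then $n_k\rho_k^{N+1}\le C_N|A|$, and $|w|\le M\rho_k$ on $A$. The function $\mu$ of Theorem 3.1 satisfies

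$$\mathcal E(\mu)\le C_NM\rho_k|A|.\tag{4.15}$$

For $l\le k$, the chosen points also belong to $\mathcal S_l$. They are therefore covered by at most $n_l$ balls of radius $\rho_l$. Hence $A$ splits into at most $n_l$ sets of diameter at most $3\rho_l$. The Cauchy–Schwarz inequality gives

$$\iint_{\varrho(X,Y)\le3\rho_l}\mu(X)\mu(Y)\ge\frac1{n_l}\Big(\int_\Sigma\mu\Big)^2\ge\frac{|A|^2}{4n_l}.$$

Multiply by $\rho_l^{-N}$ and sum over $l\le k$. Since $\sum_l\rho_l^{-N}\mathbf 1_{\{\varrho\le3\rho_l\}}\le C_N\varrho^{-N}$, comparison with (4.15) yields

$$\sum_{l=0}^k\frac1{n_l\rho_l^N}\le\frac{C_*}{n_k\rho_k^N},\qquad C_*=C_*(N)\ge2.\tag{4.16}$$

Denote the left-hand side by $\Lambda_k$. Then $\Lambda_k\le C_*(\Lambda_k-\Lambda_{k-1})$, and the same holds for smaller indices. Define $\delta$ by $2^{-\delta}=1-1/C_*$. We obtain $\Lambda_k\ge2^{\delta k}\Lambda_0$, and (4.16) gives

$$n_k\rho_k^N\le C_*2^{-\delta k}n_0\rho_0^N.$$

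The balls of radius $\rho_k$ around a maximal separated subset provide the covering. □

### 4.4. Partial regularity

We can now state the main result.

**Theorem 4.2 (Partial regularity of the support)** *Let Assumptions 1 and 2 hold, and let $\bar u$ be an $L^1$-local solution of (P) under (3.1) or (3.2). Up to a null set, $\{\bar u\ne0\}$ is the union of the open phases $E_i$, whose closures in $\Sigma$ are disjoint. There are $\alpha>0$ and $\delta=\delta(N)>0$ such that each phase $E$ and its free boundary $\mathcal F\supset\partial E\cap\Sigma$ have the following properties.*

*(i) The singular set $\mathcal S$ is closed in $\Sigma$. Near each point of $\mathcal F\setminus\mathcal S$, the set $\mathcal F$ is a graph of class $C^{1+\alpha,(1+\alpha)/2}$ in a spatial direction, and $E$ is the region on one side of it. The expansion (4.7) holds at each such point.*

*(ii) For every $I$ and $0<\rho\le1$, the set $\mathcal S\cap\Sigma_I$ can be covered by $C\rho^{\delta-N}$ balls of radius $\rho$. In particular, $\mathcal S$ has parabolic dimension at most $N-\delta$.*

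*(iii) For every $I$ and $0<\rho\le1$, the set $\mathcal F\cap\Sigma_I$ can be covered by $C\rho^{-N}$ balls of radius $\rho$.*

**Proof** The description of $\{\bar u\neq0\}$ follows from Theorem 3.2 and Lemma 4. A regular point satisfies (4.6) for arbitrarily small $r$, so Theorem 4.1 gives (i). Lemma 7 gives (ii).

For (iii), it suffices to take $\rho=\rho_k$. With $\mathcal S_{-1}=\mathcal F\cap\Sigma_I$, we have

$$\mathcal F\cap\Sigma_I=\mathcal S_k\cup\bigcup_{l=0}^k(\mathcal S_{l-1}\setminus\mathcal S_l).$$

The set $\mathcal S_{l-1}\setminus\mathcal S_l$ is covered by $C\rho_l^{\delta-N}$ balls of radius $c\rho_l$ with centers in this set. This follows from Lemma 7 if $l\ge1$, and from boundedness if $l=0$. Each center satisfies (4.6) with $r=\rho_l$.

By Theorem 4.1(ii), the part of $\mathcal F$ in such a ball lies on a $1$-Lipschitz graph over $N-2$ space variables and time. It is thus covered by $C(\rho_l/\rho_k)^N$ balls of radius $\rho_k$. The total number of balls is at most

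$$C\rho_k^{\delta-N}+C\rho_k^{-N}\sum_{l=0}^k\rho_l^\delta\le C\rho_k^{-N}.\qquad\square$$

For $A\subset\Sigma$, let $A(t)=\{x\in\Gamma:(x,t)\in A\}$. We denote Euclidean Hausdorff measure by $\mathcal H^k$.

**Corollary 1 (The support at fixed times)** *Under the assumptions of Theorem 4.2, the following holds for each phase.*

*(i) $\int_I\mathcal H^{N-2}(\mathcal F(t))\,dt<\infty$ for every $I$.*

*(ii) Let $N\ge3$. For almost every $t$, the set $\mathcal F(t)$ is a $C^{1,\alpha}$ hypersurface of $\Gamma$ outside a closed set of Hausdorff dimension at most $N-2-\delta$.*

*(iii) Let $N=2$. There is a relatively closed set $\mathcal T\subset(0,T)$ of Hausdorff dimension at most $1-\delta/2$ with the following property. Over each component of $(0,T)\setminus\mathcal T$, the free boundary consists of finitely many disjoint curves $t\mapsto x_j(t)$, locally of class $C^{(1+\alpha)/2}$. The points $x_j(t)$ form the boundary of $E(t)$.*

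**Proof** Let $n_\rho(t)$ count the balls of the covering in Theorem 4.2(iii) that meet $\Gamma\times\{t\}$. A ball has duration at most $2\rho^2$, so $\int_I\rho^{N-2}n_\rho(t)\,dt\le C$. Fatou's lemma proves (i).

For $N\ge3$, the same argument with Theorem 4.2(ii) shows that $\mathcal H^{N-2-\delta}(\mathcal S(t))<\infty$ for almost every $t$. Together with Theorem 4.2(i), this proves (ii).

For $N=2$, let $\mathcal T$ be the projection of $\mathcal S$ to the time axis. It is relatively closed because $\Gamma$ is compact. The set $\mathcal T\cap I$ is covered by $C\rho^{\delta-2}$ intervals of length $2\rho^2$, which gives the dimension bound. For $t\notin\mathcal T$, the compact set $\mathcal F(t)$ is discrete, hence finite. Near such a time, $\mathcal F$ is the union of the graphs through its points. These graphs continue over the whole component. □

**Remark 1** Singular points occur whenever a component of $E$ is born at a time $t_0\in(0,T)$. Indeed, the points of its closure at time $t_0$ are singular, because near a regular point the phase extends to earlier times. We do not determine the best value of $\delta$. Higher regularity of the graphs and the behavior at $t=0$ and $t=T$ also remain open.

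**Remark 2 (Use of the assumptions)** All regularity can be lost after any one of the following changes to (P) with the constraint (3.1):

- the constraint is replaced by $0\le u\le u_d$, where $0<u_d<h_*$;
- $p=1$ and $\nu=0$, where $u_d>0$;
- $\nu>0$ and $u_d\ge h_*$.

To see this, take $d=b=0$, $y_0=0$ and $\nu_Q=\nu_T=1$. Let $h=u_d$ in the first two cases and $h=h_*$ in the third, and put $\lambda=s(h)$. Then $g(u)\ge\lambda u$ for all feasible values, with equality at $0$ and $h$.

For any measurable $A\subset\Sigma$, the control $\hat u=h\mathbf 1_A$ is feasible. Let $\hat y$ be its state, and choose $y_Q=\hat y$ and $y_T=\hat y(T)+\lambda$. Since $\int_\Sigma u=\int_\Omega y_u(T)$, every feasible $u$ satisfies

$$J(u)\ge J(\hat u)+\tfrac12\|y_u-\hat y\|^2_{L^2(Q)}+\tfrac12\|y_u(T)-\hat y(T)\|^2_{L^2(\Omega)}.$$

Thus the arbitrary set $A$ is the support of the unique optimal control.

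## 5. Appendix

Here we prove Lemma 5. We work in the coordinates at $X_0\in\mathcal F\cap\Sigma_I$, with $X=(\zeta,\tau)$ and $Y=(\zeta',\tau')$. Call a function $U$ on $Z_{R/2}$ *tame* if

$$|U(X)-U(0)-a\cdot\zeta|\le C\|X\|^{1+\theta}$$

for some vector $a$ with $|a|\le C$.

### 5.1. A remainder estimate

**Lemma 8** *Suppose that, for $X\ne Y$ in $Z_R$ and $|\gamma|+2l\le2$,*

$$|\partial_\zeta^\gamma\partial_\tau^lk(X,Y)|\le C(\|X\|+\|Y\|)^\theta\,\|X-Y\|^{-N-|\gamma|-2l}.\tag{5.1}$$

*Then $X\mapsto\int_{Z_R}k(X,Y)\,dY$ is tame.*

**Proof** The integral $a=\int_{Z_R}\nabla_\zeta k(0,Y)\,dY$ converges absolutely. Let $r=\|X\|$, and consider

$$k(X,Y)-k(0,Y)-\zeta\cdot\nabla_\zeta k(0,Y).$$

Over $Z_{2r}$, each of the three terms has an integral bounded by $Cr^{1+\theta}$. Outside $Z_{2r}$, Taylor's formula bounds the whole expression by $Cr^2\|Y\|^{\theta-N-2}$. Since $\theta<1$, its integral is also at most $Cr^{1+\theta}$. □

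### 5.2. Proof of Lemma 5

Let $h^0=h_i(X_0)$, now taken with its sign. We may decrease $R$ so that the other phase does not meet $Z_R$. This changes the integral in Lemma 5 only by a tame function.

We have $g'(h)=s(h)+hs'(h)$, and $\varphi+s(h_i)$ vanishes at $X_0$. On $Z_R$, the boundary conditions in (2.1) and (3.4) therefore read

$$\partial_n\bar y=h^0\chi+c_1+O(\|Y\|^\theta),\qquad\partial_n\varphi=h^0s'(h^0)\chi+c_2+O(\|Y\|^\theta),\tag{5.2}$$

with bounded constants $c_1,c_2$. Put $K^\pm=K\mathbf 1_{\{\pm\tau>0\}}$. We apply (2.3) to $\bar y-\bar y(X_0)$ and examine its terms.

a) *Initial, volume and distant terms.* The initial term is smooth near $X_0$. So are the boundary integrals over $\Sigma\setminus Z_R$, as functions of $(x,t)\in\mathbb R^{N+1}$. The volume potential of a bounded function is of class $C^{1+\theta,(1+\theta)/2}$, by the $W^{2,1}_q$ estimates and the associated embedding (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968). Since $\Gamma$ is $C^2$, all these terms are tame.

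b) *The single layer over $Z_R$.* For $\tau>\tau'$, twice its kernel equals

$$K^+(X-Y)\exp\Big(-\frac{\psi^2}{4(\tau-\tau')}\Big),\qquad\psi=\phi(\zeta)-\phi(\zeta').$$

With $\ell=\|X\|+\|Y\|$, we have

$$|\psi|\le C\ell|\zeta-\zeta'|,\qquad|\nabla_\zeta\psi|\le C\ell,\qquad|\nabla_\zeta^2\psi|\le C.$$

The Gaussian absorbs all powers of $|\zeta-\zeta'|^2/(\tau-\tau')$. Hence the difference between this kernel and $K^+(X-Y)$ satisfies (5.1). The surface element is $1+O(|\zeta'|^2)$. By (5.2) and Lemma 8, twice the single layer therefore equals

$$\int_{Z_R}K^+(X-Y)\big(h^0\chi(Y)+c_1\big)\,dY$$

up to a tame function.

The contribution of $c_1$ is smooth on $Z_{R/2}$. Indeed, the integral of $K^+(X-\cdot)$ over $\{\tau'>-R^2\}$ is a multiple of $\sqrt{\tau+R^2}$, and its part outside $Z_R$ is smooth.

c) *The double layer over $Z_R$.* Its kernel is that of the single layer multiplied by
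$$\frac{(x-x')\cdot n(x')}{2(\tau-\tau')}.$$
The derivatives of the numerator in $\zeta$ of order $j=0,1,2$ are $O(|\zeta-\zeta'|^{2-j})$. The density $\bar y(Y)-\bar y(X_0)$ is $O(\|Y\|^\theta)$. The product of kernel and density thus satisfies (5.1), and this term is tame.

The same argument applies to $\varphi$ after reversal of time. We conclude that the two functions

$$\bar y-h^0\int_{Z_R}K^+(\cdot-Y)\chi(Y)\,dY,\qquad\varphi-h^0s'(h^0)\int_{Z_R}K^-(\cdot-Y)\chi(Y)\,dY\tag{5.3}$$

are tame. Splitting the integrals at $\|Y\|=2\|X\|$, we also obtain

$$|\bar y(X)-\bar y(0)|+|\varphi(X)-\varphi(0)|\le C\|X\|\log\frac R{\|X\|}.$$

By (3.5), $w$ is a smooth function of $(\bar y,\varphi)$, given by a quotient whose numerator vanishes at $X_0$. Taylor's formula gives

$$w(X)=\frac{\bar y(X)-\bar y(0)}{h^0}+\frac{\varphi(X)-\varphi(0)}{h^0s'(h^0)}+O\Big(\|X\|^2\log^2\frac R{\|X\|}\Big).$$

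Inserting (5.3) and using $K=K^++K^-$ proves Lemma 5. □
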